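# Faster Methods for Modifying the LDV Factors of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ have $m$ rows, $O(m)$ columns and full row rank. We give an implicit representation of its LDV factors in which any column can be deleted in $O(m^{1.536})$ arithmetic operations in the worst case. The matrix $D$ is held explicitly, and any row of $L$ or column of $V$ is available within the same bound. Adding a column whose nonzeros lie in a set $S$ of rows takes $2\sum_{i\in S}(m-i)+O(m^{1.536})$ operations. For almost every $B$, no algorithm using arithmetic operations and comparisons can reduce the first term by more than $O(m)$, whatever it has precomputed. For columns of norm at most one, a fixed-point version attains normwise backward error $\varepsilon$ with words of $O(\log(m/\varepsilon))$ bits, regardless of the condition of $B$ and the number of modifications. We also determine the exponent of an explicit rank-$k$ modification of the Cholesky factors in terms of rectangular matrix multiplication.

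## 1. Introduction

A real matrix $B$ with $m$ linearly independent rows can be written uniquely as $B=LDV$, where $L$ is unit lower triangular of order $m$, $D$ is positive diagonal and $VV^T=D^{-1}$. This is the orthogonal factorization of $B$ with the square roots removed. The factors are determined by

$$BB^T=LDL^T,\qquad V=D^{-1}L^{-1}B. \tag{1}$$

Gill, Murray and Saunders (1975, Theorems 1 and 2) showed that adding or deleting a column $c$ multiplies $L$ by a special triangular matrix. This matrix and the new $D$ follow from $p=L^{-1}c$ in $O(m)$ operations. When $L$ is dense, however, finding $p$ and applying the special matrix each cost order $m^2$, even if $c$ is sparse or is already a column of $B$. The methods of Bennett (1965), Fletcher and Powell (1974) and Gill, Golub, Murray and Saunders (1974) have the same order. Davis and Hager (1999) exploit sparsity in $L$, but we know of no published subquadratic method for dense factors.

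In this paper we obtain the same special matrices and the same $D$ more cheaply, still without square roots. The method is developed in Sections 2–4. When $O(m)$ columns are kept in store, the worst-case costs are as follows.

| Modification | Cost |
|---|---|
| Delete any column, or add a stored column | $O(m^{1.536})$ operations |
| Change one element, or add a column with at most $m^{0.536}$ nonzeros | $O(m^{1.536})$ operations |
| Add a new column with nonzeros in the rows $S$ | $2\sum_{i\in S}(m-i)+O(m^{1.536})$ operations |
| Add an arbitrary new column | $m^2/4+O(m^{1.536})$ multiplications |

One modification can change every element below the diagonal of $L$, so a subquadratic method must hold the factors implicitly. Ours supplies any row of $L$ or column of $V$ in $O(m^{1.536})$ operations.

In Section 4.1 we prove that the leading terms in the last two lines are optimal for algebraic algorithms. Section 4.2 gives a normwise backward error bound in fixed-point arithmetic. Section 5 treats the Cholesky factors, and includes matching upper and lower exponents for explicit modifications of rank $k$. The methods rely on fast matrix multiplication, and we make no claim about their speed at practical dimensions.

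The idea of collecting corrections and absorbing them by a fast matrix product comes from work on the matrix inverse; see Sankowski (2004), van den Brand, Nanongkai and Saranurak (2019), and Alman, Nogler and Vassilevska Williams (2026). Van den Brand, Karczmarz and Patel (2026) use it for the Frobenius form. For the inverse, $k$ modifications give a correction of rank at most $k$. For $L$, a single modification can give a correction of rank $m-1$, so we work instead with the recurrences that define the special matrices.

**1.1. Notation.** We write $M(p,\beta)$ for the unit lower-triangular matrix with elements $p_i\beta_j$ for $i>j$. The symbol $\|\cdot\|$ denotes the 2-norm, and $e_i$ is the $i$th unit vector. For $S\subseteq\{1,\dots,m\}$ put

$$\nu(S)=\sum_{i\in S}(m-i).$$

An *operation* is a real addition or multiplication. Subtractions count as additions and divisions as multiplications.

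Let $\omega(r)$ be the infimum of the numbers $\lambda$ such that a $k\times k$ matrix and a $k\times\lceil k^r\rceil$ matrix can be multiplied in $O(k^\lambda)$ operations. We use the following standard facts (Lotti and Romani (1983); Bürgisser, Clausen and Shokrollahi (1997, Chapter 15)). The function $\omega$ is convex, $\omega(0)=2$, and $\omega(r)\ge r+1$. Permuting the three dimensions does not change the exponent. Every exponent above $\omega(r)$ is attained by recursive use of a fixed bilinear identity with rational coefficients.

Throughout, $\rho\in(0,1)$ is a fixed number with

$$\omega(1/\rho)<3,$$

so that $\rho>1/2$. Uznański (2026, Corollary 1.2), extending OpenAI (2026), proves that $\omega(r)\le1+r+1/(4r)$ for $r\ge1/2$. Hence any $\rho>4-2\sqrt3$ will do, and in particular $\rho=0.536$. Only the numerical exponents depend on that result. The bounds $\omega(1.5)\le2.794633$ and $\omega(2)\le3.250035$ of Alman et al. (2025) allow $\rho=0.58$, and the algorithm of Strassen (1969) allows $\rho=0.84$.

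In Sections 3 and 4 and the Appendix, $n$ bounds the number of stored columns, and

$$m\le n\le m^{1/\rho},\qquad k=\lceil n^\rho\rceil .$$

Thus $k\le m$ and $n\le k^2$. A $2k\times2k$ matrix and a $2k\times2n$ matrix can be multiplied in $O(k^3)$ operations.

## 2. LDV Factors in Product Form

The following lemma combines Lemmas A3 and A4 of Gill, Murray and Saunders (1975).

**Lemma 1 (Factors of $D+\sigma pp^T$).** *Let $D$ be positive diagonal and let $D+\sigma pp^T$ be positive definite. Put $\tau_0=1$ and, for $j=1,\dots,m$,*

$$\tau_j=\tau_{j-1}+\frac{\sigma p_j^2}{d_j},\qquad \bar d_j=\frac{d_j\tau_j}{\tau_{j-1}},\qquad \beta_j=\frac{\sigma p_j}{d_j\tau_j}. \tag{2}$$

*Then $D+\sigma pp^T=M\bar DM^T$, where $M=M(p,\beta)$.*

*Proof.* The $\tau_j$ run monotonically from $1$ to $\tau_m=\det(D+\sigma pp^T)/\det D>0$. Suppose that $j-1$ elimination steps leave the trailing part of $D+(\sigma/\tau_{j-1})pp^T$. The next pivot is $\bar d_j$ and the multipliers are $p_i\beta_j$. The coefficient of $pp^T$ becomes $\sigma/\tau_{j-1}-\beta_j^2\bar d_j=\sigma/\tau_j$. The result follows by induction. □

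Adding or deleting a column $c$ changes $BB^T$ by $\sigma cc^T$, with $\sigma=1$ or $\sigma=-1$. By (1) the new factors are $LM$ and $\bar D$, where $p=L^{-1}c$.

A matrix $M=M(p,\beta)$ can be used in $O(m)$ operations. The *forward sweep* computes $y=M^{-1}x$:

$$s_0=0;\qquad y_j=x_j-p_js_{j-1},\quad s_j=s_{j-1}+\beta_jy_j,\qquad j=1,\dots,m. \tag{3}$$

The *backward sweep* computes $y=M^Tx$:

$$s_{m+1}=0;\qquad y_j=x_j+\beta_js_{j+1},\quad s_j=s_{j+1}+p_jx_j,\qquad j=m,\dots,1. \tag{4}$$

In either sweep, one running sum carries all the information from one row to the next.

## 3. Computing with a Product of $k$ Special Matrices

Applying $k$ sweeps to $n$ vectors separately costs order $mkn$. We reduce this by grouping the rows. The device is analogous to the accumulation of plane rotations in Lang (1998), and to the block products with quasiseparable matrices in Pernet, Signargout and Villard (2023).

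**Lemma 2 (Block sweeps).** *Let $M_1,\dots,M_k$ be matrices of the form $M(p,\beta)$, given by their defining vectors. Let $X$ have $m$ rows and at most $2n$ columns. Then $M_k^{-1}\cdots M_1^{-1}X$ and $M_k^T\cdots M_1^TX$ can be formed in $O(mk^2)$ operations.*

*Proof.* Divide the rows into $\lceil m/k\rceil$ consecutive blocks of at most $k$ rows. Consider the $k$ sweeps applied in succession to one vector $x$, with final result $y$.

Within a block $J$, the recurrences use only $x_J$ and the $k$ running sums with which the sweeps enter $J$. They produce $y_J$ and the $k$ sums with which the sweeps leave $J$. This map is linear, and its matrix $T_J$, of order at most $2k$, does not depend on $x$. One column of $T_J$ is found by running the recurrences on a unit input, in $O(k^2)$ operations. Hence $T_J$ costs $O(k^3)$.

Now let $Z$ have $k$ rows and as many columns as $X$, and set $Z=0$. Visit the blocks in the order of the sweep and compute

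$$\begin{bmatrix}Z\\ Y_J\end{bmatrix}\leftarrow T_J\begin{bmatrix}Z\\ X_J\end{bmatrix}. \tag{5}$$

Then $Y$ is the required matrix. Each product (5) costs $O(k^3)$ by the choice of $k$, and there are at most $2m/k$ blocks. □

## 4. Adding and Deleting Columns of $B$

We keep a *store* of at most $n$ columns, some of which make up $B$. The store may consist of $B$ alone. In the simplex method it would hold the constraint matrix. The order of the columns of $B$ affects only the order of the columns of $V$.

A *step* enters a column into the store, discards a stored column that is not in $B$, adds a stored column to $B$, or deletes a column from $B$. No step need be known in advance.

**Theorem 1 (Adding or deleting a stored column).** *Let $m\le n\le m^{1/\rho}$, and suppose that $B$ has rank $m$ at all times. After an initial computation of $O(m^2n)$ operations, the LDV factors can be represented so that each of the following takes $O(mn^\rho)$ operations in the worst case:*

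*(a) deleting any column of $B$, or adding any stored column to $B$, and returning $p$, $\beta$ and the new $D$;*

*(b) computing any row of $L$, or any column of $V$ or of $L^{-1}$;*

*(c) discarding a column that is not in $B$.*

*Proof.* Let $L_t$ be the triangular factor after step $t$. Then $L_t=L_{t-1}M_t$, where $M_t$ is given by Lemma 1 if the step changes $B$, and $M_t=I$ otherwise. For $t\le0$ put $L_t=L_0$ and $M_t=I$.

Divide the steps into periods of length $k$. Consider the period consisting of steps $b+1,\dots,b+k$, and put $h=b-k$. During this period we hold:

(i) the current $D$, and the vectors defining $M_{h+1},M_{h+2},\dots$ up to the current step;

(ii) the matrices $L_h^{-1}$ and $L_h^T$;

(iii) the vector $L_h^{-1}c$ for every column $c$ that was in store after step $b$;

(iv) the vector $L_b^{-1}c$ for every column $c$ entered since step $b$.

The vectors in (iv) are computed on entry, as described in Theorem 2 below. For the first period, ordinary factorization and substitution supply (i)–(iii).

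After step $t$ of the period we have

$$L_t^{-1}c=M_t^{-1}\cdots M_{h+1}^{-1}(L_h^{-1}c),\qquad L_t^Te_i=M_t^T\cdots M_{h+1}^T(L_h^Te_i). \tag{6}$$

For a column in (iv), the first formula is used with $b$ in place of $h$. Each formula needs at most $2k$ sweeps, and so $O(mk)$ operations. This gives the rows of $L$, the columns of $L^{-1}$ (take $c=e_i$), and by (1) the columns of $V$. It also gives the vector $p$ for the next addition or deletion, after which (2) takes $O(m)$ operations.

It remains to prepare the next period. The matrices $M_{h+1},\dots,M_b$ and the data (ii) and (iii) are all known when the present period begins. By Lemma 2, a fixed sequence of $O(mk^2)$ operations produces $L_b^{-1}$, $L_b^T$ and the vectors $L_b^{-1}c$ for the columns in (iii). We perform a fraction $1/k$ of this sequence at each step, in separate storage. (This way of spreading work is standard; see Overmars (1983).)

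At the end of the period these results, together with (iv), become the new (ii) and (iii). Columns discarded during the period are dropped then. Every step has been charged $O(mk)=O(mn^\rho)$ operations. □

**Theorem 2 (Adding a new column).** *In the setting of Theorem 1, let $a=c+w$, where $c$ is a stored column or zero, and $w$ vanishes outside a given set $S$ of rows. Then $a$ can be entered into the store and added to $B$ using $\nu(S)$ multiplications, $\nu(S)$ additions and $O(mn^\rho)$ further operations.*

*Alternatively, for any $w$ and any $\theta\in[\frac14,\frac12]$, this can be done using $\theta m^2$ multiplications, $(1-\theta)m^2$ additions and $O(mn^\rho)$ further operations.*

*Proof.* Put $W=L_h^{-1}$. Column $i$ of $W$ has a unit diagonal element and $m-i$ elements below it. Hence $Ww$ costs $\nu(S)$ multiplications and $\nu(S)$ additions. Next, $k$ sweeps give $L_b^{-1}w$. The vector $L_b^{-1}c$ is either held already or obtained by $k$ sweeps. The sum of the two is the vector required in (iv), and Theorem 1 completes the addition.

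For the second assertion we use the identity of Winograd (1968):

$$\sum_{i=1}^{2l}W_{ji}w_i=\sum_{i=1}^{l}(W_{j,2i-1}+w_{2i})(W_{j,2i}+w_{2i-1})-\sum_{i=1}^{l}W_{j,2i-1}W_{j,2i}-\sum_{i=1}^{l}w_{2i-1}w_{2i}.$$

Take $l=\lfloor j/2\rfloor$, and add the term $w_j$ if $j$ is odd. The middle sums on the right depend only on $W$. They cost $O(m^2)=O(mk^2)$ and are included in the work of preparing $W$. The last sums cost $O(m)$ for all rows together.

Row $j$ therefore takes $j/2+O(1)$ multiplications and $3j/2+O(1)$ additions. Use this formula for $j\le\gamma m$ and the ordinary inner product for the other rows. To within $O(m)$, the totals are $(\frac12-\frac14\gamma^2)m^2$ multiplications and $(\frac12+\frac14\gamma^2)m^2$ additions. Choose $\gamma^2=2-4\theta$. □

To change one element of $B$, take $w$ to be a multiple of a unit vector, add $c+w$ and delete $c$. This costs $O(mn^\rho)$. By (6) and its transpose, the product of $L^{\pm1}$ or $L^{\pm T}$ with an arbitrary vector costs $m^2+O(mn^\rho)$ operations. Its leading term is thus the same as for an explicit factor.

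In the theorems of Gill, Murray and Saunders, $B$ alternates between $m$ and $m+1$ columns and $V$ has an extra row. Their product form for $V$ involves two further scalars, $\alpha_1^2$ and $\alpha_2$, which are also available here. Let $p$, $M$ and $\tau_m$ belong to an addition, let $D$ be the diagonal factor before it, and let $p'$ belong to the following deletion. Their formula for the extra row gives

$$\alpha_1^2=1/\tau_m,\qquad \alpha_2=-\alpha_1^2\,p^TD^{-1}Mp',$$

except that $\alpha_2=\alpha_1^2$ if the column just added is the one deleted. The extra cost is $O(m)$.

**4.1. A Lower Bound for a New Column.** By an *algebraic algorithm* we mean a finite branching program that performs real arithmetic operations and comparisons, and may contain arbitrary real constants. In the next theorem the constants may depend on $B$ in any way, so all precomputation is free. The hypothesis holds for almost every $B$ with at least $m$ columns.

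**Theorem 3 (Cost of a new column).** *Suppose that the elements on and below the diagonal of $BB^T$ are algebraically independent over $\mathbb Q$. Let an algebraic algorithm receive the elements $a_i$, $i\in S$, of an arbitrary column vanishing outside $S$, and return the diagonal factor of $[B\ \ a]$. Then, on a nonempty open set of inputs, it performs at least*

$$\tfrac12\nu(S)-O(m)\ \text{multiplications},\qquad \nu(S)-O(m)\ \text{additions},\qquad 2\nu(S)-O(m)\ \text{operations in all}.$$

*Proof.* The paths of the program divide the inputs into finitely many semialgebraic sets, one of which has nonempty interior. The corresponding path is a straight-line program computing the rational functions $\bar d_j$ of (2), with $\sigma=1$. At most $4m$ further operations give

$$\tau_j=\tau_{j-1}\bar d_j/d_j,\qquad p_j^2=d_j(\tau_j-\tau_{j-1}).$$

Here $p=Wv$, where $v=(a_i)_{i\in S}$ and $W$ consists of the columns of $L^{-1}$ indexed by $S$.

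The diagonal of $D$ and the elements below the diagonal of $L^{-1}$ generate the same field as the elements of $BB^T$. They are $m(m+1)/2$ in number, so they too are algebraically independent. Exactly $\nu(S)$ of them occur in $W$. Lemma A1 of the Appendix now gives the three bounds. □

The open set contains a rational column, and adding or deleting a rational column preserves the hypothesis. The bounds can therefore be forced at every new column of a long sequence, so averaging does not avoid them.

For $n=O(m)$, Theorems 2 and 3 settle the leading terms for a full column. It can be added with $(\mu+o(1))m^2$ multiplications and $(\alpha+o(1))m^2$ additions if and only if

$$\mu\ge\tfrac14,\qquad \alpha\ge\tfrac12,\qquad \mu+\alpha\ge1 .$$

**4.2. Stability Considerations.** The method stores an inverse and deletes columns, so its behaviour under rounding needs proof. For maintaining an inverse, Ghadiri, Peng and Vempala (2023) and Anand, van den Brand, Ghadiri and Zhang (2024) obtain word lengths logarithmic in the condition number. Like them, we arrange that backward errors accumulate additively. A small diagonal shift removes the dependence on the condition number, and staggered restarts remove the dependence on the number of steps.

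**Theorem 4 (Fixed-point arithmetic).** *Let $m\le n\le m^{1/\rho}$, $0<\varepsilon\le\frac12$ and $\ell\ge35\log_2(32n/\varepsilon^2)$. Suppose that every stored column has norm at most $1$ and elements that are multiples of $2^{-\ell}$. Let $B$ be empty initially, and of arbitrary rank thereafter.*

*Then the steps and queries of Theorems 1 and 2 can be performed on numbers of $O(\ell)$ bits, with the same worst-case operation counts up to a constant factor, so that the following holds after any number of steps. There is an $m\times m$ matrix $E$ with $\|E\|\le\varepsilon$ such that the exact LDV factorization*

$$[B\ \ E]=LD[V\ \ V']$$

*has the stored $D$ as its diagonal factor. The matrices $\tilde L$ and $\tilde V$ whose rows and columns are returned by the queries satisfy*

$$\|\tilde L-L\|\le\varepsilon,\qquad \|\tilde V-V\|\le\varepsilon,\qquad \|\tilde LD\tilde V-B\|\le\varepsilon .$$

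*Proof.* Let $\delta$ be the power of two with $\varepsilon^2/4<\delta\le\varepsilon^2/2$, and put

$$K=8n/\delta,\qquad u=2^{-\ell},\qquad\text{so that}\qquad K\ge64n,\quad u\le K^{-35}. \tag{7}$$

A *run* applies the method to $\delta I+BB^T$, starting with $B$ empty, $L=I$ and $D=\delta I$. It uses the first method of Theorem 2. All stored numbers are multiples of $u$, sums are exact, and rounding is done as follows.

(i) Each product in (3), in (4) and in forming $Ww$ is rounded. This includes the sweeps that generate the matrices $T_J$.

(ii) Each of the three fractions in (2) is evaluated exactly from the stored numbers and rounded once.

(iii) Each matrix product (5) is evaluated exactly and then rounded.

For (iii) we scale to integers and clear the denominators of the bilinear identity. The recursion has depth $O(\log n)$, so it lengthens the integers by only $O(\log n)$ bits.

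Consider a run of at most $K$ steps. Let $L$ be the exact product of the matrices $M(p,\beta)$ defined by the computed vectors, let $D$ be the computed diagonal, and put $V=D^{-1}L^{-1}B$. Lemmas A3 and A4 show that all numbers have $O(\ell)$ bits, that $\|L^{\pm1}\|$ and $\|D^{\pm1}\|$ are at most $K$, and that

$$\|LDL^T-\delta I-BB^T\|\le K^{29}u\le\delta/2 .$$

Thus $LDL^T-BB^T$ is positive definite with norm at most $3\delta/2<\varepsilon^2$. Take $E$ to be its symmetric square root. By (1), $L$ and $D$ are the exact factors of $[B\ \ E]$.

By Lemma A4, a returned row of $L$ has error at most $K^{25}u$. A returned column of $V$ has error at most $K^{29}u+\sqrt m\,u\le K^{30}u$. Hence $\|\tilde L-L\|\le K^{26}u$ and $\|\tilde V-V\|\le K^{31}u$. Since $\|DV\|=\|L^{-1}B\|\le K^2$,

$$\|\tilde LD\tilde V-B\|\le\|\tilde L-L\|\,\|DV\|+\|\tilde L\|\,\|D\|\,\|\tilde V-V\|\le K^{34}u\le\varepsilon .$$

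It remains to keep the runs short. Divide the steps into rounds of $n$, and start a new run at the beginning of each round. We retain exact copies of the stored columns for as long as a run refers to them. Since a run starts with $L=I$, these copies serve as its initial vectors $L^{-1}c$, and starting it needs only $O(n)$ references.

The new run has its own matrix $B'$, initially empty. It performs every requested step, except that it ignores the deletion of a column not in $B'$. After each request it also adds one column of $B$ that is missing from $B'$, if there is one. No request increases the number of missing columns, so $B'=B$ at the end of the round. The run then answers the queries for one round and is abandoned. The first run also answers them during the first round.

At most two runs are active at once, and each performs at most $3n\le K$ steps. □

The guarantee is normwise, relative to the common bound on the columns. It treats $[B\ \ E]$ as a perturbation of $[B\ \ 0]$, and the rows that are exactly orthogonal are those of $[V\ \ V']$. We have not tried to reduce the constant $35$.

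## 5. Modification of the Cholesky Factors

**5.1. Modifications of Rank One.** The proofs of Theorems 1 and 2 update $L$ and $D$ only through Lemma 1. They therefore apply, with $n=m$, to any sequence of modifications

$$\bar L\bar D\bar L^T=LDL^T+\sigma vv^T$$

that preserves positive definiteness. For either sign of $\sigma$, a vector $v$ with nonzeros in $S$ costs $2\nu(S)+O(m^{1.536})$ operations.

A full vector can be handled with $m^2/4+O(m^{1.536})$ multiplications. The corresponding counts of Gill, Murray and Saunders, who form $\bar L$ explicitly, are $m^2$ for $\sigma>0$ and $3m^2/2$ for $\sigma<0$.

A diagonal element, or a symmetric pair of elements, can be changed in $O(m^{1.536})$ operations. For a pair, use

$$2(e_ie_j^T+e_je_i^T)=(e_i+e_j)(e_i+e_j)^T-(e_i-e_j)(e_i-e_j)^T$$

and apply the positive term first.

**5.2. Modifications of Rank $k$.** Lemma 2 uses about $m/k$ separate products with a $k\times k$ factor. We now show that this cost is inherent in forming the factors explicitly. In this subsection $k=\lceil m^\kappa\rceil$, where $\kappa\in(0,1)$ is fixed, and

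$$f(\kappa)=1-\kappa+\kappa\,\omega(1/\kappa).$$

We need the asymptotic sum inequality of Schönhage (1981) in its rectangular form (see Lotti and Romani (1983), or Alman et al. (2025, Theorem 3.2)). It says that if the tensor of $q$ independent products of a $g\times k$ matrix by a $k\times k$ matrix is a limit of tensors of rank at most $R$, then

$$q\,k^{\omega(\log_k g)}\le R. \tag{8}$$

**Theorem 5 (Adding or deleting $k$ columns).** *Let $W$ be $m\times k$, let $C$ be diagonal with elements $\pm1$, and let $LDL^T$ and $LDL^T+WCW^T$ be positive definite. All elements of the factors $\bar L$ and $\bar D$ of the latter matrix can be formed in $m^{f(\kappa)+o(1)}$ operations.*

*Every algebraic algorithm that does this for all such data needs $m^{f(\kappa)-o(1)}$ multiplications in the worst case. This remains true if $C=I$ and both $L^{-1}$ and $L^{-1}W$ are supplied.*

*Proof.* For the upper bound we use a block form of the method of Bennett (1965). Partition $L$, $D$ and $W$ after the first $k$ rows, and compute

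$$P=L_{11}^{-1}W_1,\qquad G=D_1+PCP^T=M\bar D_1M^T,$$

$$W'=W_2-L_{21}P,\qquad C'=C-CP^TG^{-1}PC,$$

where $M$ is unit lower triangular. The modified matrix equals

$$\begin{bmatrix}L_{11}&\\ L_{21}&I\end{bmatrix}\begin{bmatrix}G&PCW'^T\\ W'CP^T&L_{22}D_2L_{22}^T+W'CW'^T\end{bmatrix}\begin{bmatrix}L_{11}&\\ L_{21}&I\end{bmatrix}^T .$$

Hence $G$ is positive definite, and

$$\bar L_{11}=L_{11}M,\qquad \bar L_{21}=L_{21}M+W'CP^TG^{-1}M .$$

The remaining Schur complement is $L_{22}D_2L_{22}^T+W'C'W'^T$. These formulas need only that $C$ be symmetric, so the process can be repeated.

Each of the $\lceil m/k\rceil$ stages uses a bounded number of products of an $m\times k$ matrix by a $k\times k$ matrix. It also uses a bounded number of factorizations and inversions of order $k$, which cost $k^{\omega(1)+o(1)}$ (Bunch and Hopcroft (1974)). This proves the upper bound.

For the lower bound put $q=\lfloor m/(6k)\rfloor$ and $g=m-3kq\ge m/2$. For $l=1,\dots,q$, let $U_l$ and $Y_l$ be matrices of independent variables, of dimensions $g\times k$ and $k\times k$. Define

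$$X=[\,U_1\ \ 0\ \ U_1\ \cdots\ U_q\ \ 0\ \ U_q\,],\qquad P^T=[\,Y_1^T\ \ I\ \ {-Y_1^T}\ \cdots\ Y_q^T\ \ I\ \ {-Y_q^T}\,],$$

$$L=\begin{bmatrix}I&\\ X&I\end{bmatrix},\qquad D=I,\qquad W=\begin{bmatrix}P\\0\end{bmatrix},\qquad C=I .$$

Since $XP=0$, we have $L^{-1}W=W$. All the data, including $L^{-1}$, are therefore affine functions of the variables.

Write $I+PP^T=M\Delta M^T$, with $M$ unit lower triangular and $\Delta$ diagonal. The lower left block of $\bar L$ is $XM^{-T}\Delta^{-1}$. Let $J$ be the middle block of the $l$th triple, and let $H$ be the set of indices preceding $J$. Subscripts $J$ and $H$ will select columns of $X$ and rows of $P$. Then

$$X_J=0,\qquad P_J=I,\qquad X_HP_H=U_lY_l .$$

Eliminating the indices in $H$ shows that block column $J$ of $XM^{-T}\Delta^{-1}$ is

$$\bigl(X_J-X_H(I+P_HP_H^T)^{-1}P_H\bigr)M_{JJ}^{-T}\Delta_J^{-1}=-U_lY_l\,(I+P_H^TP_H)^{-1}M_{JJ}^{-T}\Delta_J^{-1}, \tag{9}$$

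where $M_{JJ}\Delta_JM_{JJ}^T=I+(I+P_H^TP_H)^{-1}$. When all the $Y_i$ vanish, $P_H^TP_H=(l-1)I$, $M_{JJ}=I$ and $\Delta_J=(1+1/l)I$. Thus (9) is regular at the origin, and its quadratic Taylor term there is $-U_lY_l/(l+1)$.

As in Theorem 3, some path of the algorithm is a straight-line program for the functions (9). Let it contain $\mu$ multiplications. Following Strassen (1973), expand every intermediate result about a point at which the program is defined, and write $x_{(i)}$ for the term of degree $i$ in $x$. For a product $z=xy$ and a quotient $z=x/y$ we have, respectively,

$$z_{(2)}=x_{(0)}y_{(2)}+y_{(0)}x_{(2)}+x_{(1)}y_{(1)},\qquad z_{(2)}=\bigl(x_{(2)}-z_{(0)}y_{(2)}-z_{(1)}y_{(1)}\bigr)/y_{(0)} .$$

So all quadratic terms lie in the span of $\mu$ products of two linear forms. The parts of the outputs that are bilinear in the increments of the $U_l$ and of the $Y_l$ consequently form a tensor of rank at most $2\mu$.

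The points at which the program is defined are dense, so we may let the point tend to the origin. Up to nonzero scalings, the limiting tensor is that of the $q$ independent products $U_lY_l$. By (8) and the continuity of $\omega$,

$$2\mu\ge q\,k^{\omega(\log_kg)}=m^{f(\kappa)-o(1)} .\qquad\square$$

The bound quoted in Section 1.1 gives $f(\kappa)\le2+\kappa^2/4$, whereas square products of exponent $9/4$ give $2+\kappa/4$. Theorem 5 also shows that a modification of rank $\sqrt m$ can be made explicitly in $m^{2+o(1)}$ operations if and only if $\omega(2)=3$.

The theorem accounts for the exponent in Theorem 1. Suppose a method sweeps through $m^\kappa$ pending factors and periodically absorbs them by solving the problem of Theorem 5. The two exponents per step are $1+\kappa$ and

$$f(\kappa)-\kappa=1+\kappa\bigl(\omega(1/\kappa)-2\bigr).$$

The second is nonincreasing in $\kappa$, because $\omega$ is convex and $\omega(0)=2$. The two agree when $\omega(1/\kappa)=3$, which is the limiting value of $\rho$. This is not a lower bound for every representation of the factors, and we do not know the optimal exponent for a deletion.

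## Appendix

We collect here the counting lemma used in Theorem 3 and the rounding-error estimates used in Theorem 4.

The first two bounds of Lemma A1 are instances of the classical parameter counts of Motzkin and Belaga; see Bürgisser, Clausen and Shokrollahi (1997, Chapter 5), and Winograd (1970) for matrix-vector products. The third bound is larger than their sum.

**Lemma A1 (Counting parameters).** *Let $W$ be a real matrix with $m$ rows, $N$ of whose elements are algebraically independent over $\mathbb Q$. A straight-line program with arbitrary real constants that computes $\phi_j(v)=(Wv)_j^2$ for $j=1,\dots,m$ has at least $(N-m)/2$ multiplications, $N-m$ additions and $2N-m$ operations.*

*Proof.* If all $\phi_j$ lie in $F(v)$ for a subfield $F$ of $\mathbb R$, then $F$ contains their coefficients, among them the $W_{ji}^2$. Such a field needs at least $N$ generators over $\mathbb Q$. We may assume that no operation has two constant operands.

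(a) Every intermediate result is a constant plus an integer combination of the inputs and the results of earlier multiplications. Record this constant for both operands of each multiplication, and for each output. These numbers generate a field $F$ as above. With $\mu$ multiplications, $2\mu+m\ge N$.

(b) Write each sum $c_1x+c_2y$, where $c_1\ne0$ and $c_2$ are constants, as $c_1(x+\gamma y)$. By induction, every result is a constant times a product of integer powers of the inputs and of the normalized sums $x+\gamma y$. The numbers $\gamma$ and one constant for each output generate a field $F$ as above. With $\alpha$ additions, $\alpha+m\ge N$.

(c) Let $N_0$ operations have a constant operand, and let $N_1$ have none. The constant operands generate a field $F$ as above, so $N_0\ge N$.

Next choose a point at which the program is defined and $(Wv)_j\ne0$ for every nonzero row of $W$. Take gradients at this point. An operation with a constant operand multiplies an earlier gradient by a scalar. Any other operation forms a linear combination of two earlier gradients, which up to a scalar factor involves at most one new number. Hence every gradient is a real multiple of a vector over one field with at most $N_1$ generators.

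The gradient of $\phi_j$ is $2(Wv)_j$ times row $j$ of $W$. Adjoining one scalar for each row therefore gives a field containing all elements of $W$. Thus $N_1+m\ge N$, and $N_0+N_1\ge2N-m$. □

For the rest of the Appendix we consider one run of at most $K$ steps, with the constants (7). Now $M_t$ denotes the exact matrix $M(p,\beta)$ defined by the *computed* vectors of step $t$, with $p=\beta=0$ if the step leaves $B$ unchanged. Let $D_t$ be the computed diagonal, let $B_t$ be the matrix of the run, and put

$$L_t=M_1\cdots M_t,\qquad A_t=L_tD_tL_t^T .$$

Call $t$ *regular* if the eigenvalues of $A_t$ lie in $[K^{-1},K]$ and the vectors defining $M_t$ have norm at most $K^5$. Indices $t\le0$ are regular. The pivots of a positive definite matrix lie between its extreme eigenvalues. For regular $t$ we also have $\|(L_tD_t^{1/2})^{\pm1}\|\le K^{1/2}$, and so

$$\|D_t^{\pm1}\|\le K,\qquad \|L_t^{\pm1}\|\le K. \tag{10}$$

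Put $\Lambda_t=L_t$ for forward sweeps and $\Lambda_t=L_t^{-T}$ for backward sweeps. An exact sweep for $M_r$, taking $x^{(r-1)}$ to $x^{(r)}$, satisfies $\Lambda_rx^{(r)}=\Lambda_{r-1}x^{(r-1)}$.

**Lemma A2 (Inexact sweeps).** *Let $h,\dots,t$ be regular, with $t-h\le K$, and let $\|\Lambda_hx^{(h)}\|\le K$. Consider successive sweeps for $M_{h+1},\dots,M_t$, all forward or all backward. Suppose that on the first $i$ rows visited, every equation of (3) or (4), including the initial condition, holds with error at most $\eta\le1$.*

*Then all vector elements and running sums on these rows are at most $K^{15}$ in modulus. If $i=m$, then also*

$$\|\Lambda_rx^{(r)}-\Lambda_{r-1}x^{(r-1)}\|\le K^7\eta,\qquad h<r\le t. \tag{11}$$

*Proof.* Restrict all vectors and matrices to the rows visited and the corresponding columns. By triangularity this restriction commutes with the products and inverses below, and (10) still holds.

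Consider one sweep, from $x$ to $y$, with matrix $M=M_r$. Each running sum differs by at most $(m+1)\eta$ from the corresponding partial sum of the $\beta_jy_j$ in (3), or of the $p_jx_j$ in (4). Hence $\|My-x\|$ in the forward case, and $\|y-M^Tx\|$ in the backward case, is at most

$$\sqrt m\,\eta+(m+1)K^5\eta\le K^6\eta .$$

Multiplying by $L_{r-1}$ or by $L_r^{-T}$, respectively, gives (11) on the rows visited.

Summing these inequalities gives $\|\Lambda_rx^{(r)}\|\le K+K^8$, and therefore $\|x^{(r)}\|\le2K^9$. A running sum is then at most $2K^{14}+m+1\le K^{15}$. □

**Lemma A3 (Rounded sweeps).** *Let $h$, $t$ and $x^{(h)}$ be as in Lemma A2. Let the sweeps be performed singly, or by Lemma 2, with the rounding rules of Theorem 4. Then all stored vector elements, running sums and elements of the $T_J$ are at most $K^{15}$ in modulus, and*

$$\|\Lambda_tx^{(t)}-\Lambda_hx^{(h)}\|\le(t-h)K^{23}u .$$

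*Proof.* For single sweeps, apply Lemma A2 with $\eta=u$.

For block sweeps, first consider the calculation of one column of $T_J$, and extend its intermediate values by zeros on the rows visited before $J$. If its unit input is the vector element in row $j$, Lemma A2 applies with $x^{(h)}=e_j$. If its unit input is an entering sum, Lemma A2 applies with $x^{(h)}=0$ and $\eta=1$, since the one equation defining that sum is in error by $1$. In both cases all numbers are at most $K^{15}$, and the equations inside $J$ have errors at most $u$.

We now show, by induction over the blocks, that intermediate values can be assigned so that the computed results of (5) satisfy all the sweep equations with errors at most $K^{16}u$.

Suppose this has been done for the blocks before $J$. By Lemma A2 the sums entering $J$ are at most $K^{15}$. So are the elements of $x^{(h)}_J$, by (10). Use these at most $2k$ numbers as coefficients, and take the exact linear combination of the intermediate values that produced the columns of the computed $T_J$. The combination has the correct inputs. It satisfies the equations in $J$ with errors at most $2kK^{15}u$, and its outputs are those of (5) before rounding.

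Rounding the outputs changes any equation in $J$ by at most $(1+K^5)u$. Since $k\le K/64$, the total error is at most $K^{16}u$. This completes the induction, and Lemma A2 with $\eta=K^{16}u$ gives the result. □

If a computed vector $x$ stands for $\Lambda_r^{-1}z$, we call $\|\Lambda_rx-z\|$ its *defect*.

**Lemma A4 (Errors in a run).** *In a run of at most $K$ steps, every index $t\ge0$ is regular and*

$$\|A_t-\delta I-B_tB_t^T\|\le tK^{28}u. \tag{12}$$

*Every computed vector standing for $L_r^{-1}e_i$ or $L_r^Te_i$ has defect at most $K^{24}u$. Every computed vector standing for $L_r^{-1}c$, where $c$ is a stored column, has defect at most $K^{27}u$.*

*Proof.* Initially (12) holds and all defects are zero. Suppose that regularity and (12) hold up to index $t$.

*The defects.* We bound, in the order of their computation, the defects of all vectors that use only factors up to $M_t$. In every case $\|z\|\le2$ and the preceding defect is less than $1$, so Lemma A3 applies.

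A vector with $z=e_i$ has passed through each factor at most once. Its defect is thus at most $K\cdot K^{23}u$.

When $c+w$ is entered we have $\|w\|\le2$, so $\sum_i|w_i|\le2\sqrt m$. The computed $L_b^{-1}w$ then has defect at most

$$2\sqrt m\,K^{24}u+Km^{3/2}u+kK^{23}u\le K^{25}u .$$

The three terms come from the columns of $L_h^{-1}$, the rounded products and the sweeps. This defect is added to that of $L_b^{-1}c$. Any stored column descends from an initial column, or from zero, through at most $K$ such entries. Along this line of descent each factor is applied at most once. The defect is therefore at most $K^{26}u+K^{24}u\le K^{27}u$.

*The next step.* If step $t+1$ does not change $B$, there is nothing to prove. Otherwise let it add or delete $c$. The computed $p$ satisfies $\|L_tp-c\|\le K^{27}u$, and hence $\|p\|\le2K$. Put

$$A^*=L_t(D_t+\sigma pp^T)L_t^T .$$

Then

$$\|A^*-\delta I-B_{t+1}B_{t+1}^T\|\le tK^{28}u+3K^{27}u\le\delta/2. \tag{13}$$

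So the eigenvalues of $A^*$ lie in $[\delta/2,\,n+2]\subseteq[K^{-1},K]$.

Let stars denote the results of evaluating (2) exactly from $p$ and $D_t$. The factors of $A^*$ are $L^*=L_tM(p,\beta^*)$ and $D^*$, and they satisfy (10). The number $\tau_m^*$ is an eigenvalue of $A_t^{-1/2}A^*A_t^{-1/2}$. By monotonicity every $\tau_j^*$ lies in $[K^{-2},K^2]$, and it follows that $\|\beta^*\|\le2K^4$.

The computed $\tau_j$ have absolute error at most $mu$, and thus relative error at most $K^3u/64$. From (2),

$$\|D_{t+1}-D^*\|\le K^4u,\qquad \|\beta-\beta^*\|\le K^7u .$$

In particular $\|\beta\|\le K^5$, and

$$\|L_{t+1}-L^*\|\le\|L_t\|\,\|p\|\,\|\beta-\beta^*\|\le2K^9u .$$

Replacing the three factors of $A^*=L^*D^*L^{*T}$ one at a time gives

$$\|A_{t+1}-A^*\|\le8K^{11}u+2K^6u+2K^{11}u\le K^{12}u .$$

With (13), this proves (12) for $t+1$. The right side of (12) is at most $K^{29}u\le\delta/2$, so $t+1$ is regular. □
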